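# The Limits of Truncation Estimation in Sobolev Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for kernel classifiers depend on the interpolation smoothness $s$ of the regression function. Lai, Li, Huang and Lin estimate $s$ by *Truncation Estimation*, a log-log fit to the projections of the labels on the first $J$ eigenvectors of the kernel matrix. We ask what this estimator converges to when $J=n^\gamma$ stays below the noise level. We answer the question for Gaussian targets of mixed smoothness and first-order Sobolev kernels, including neural tangent kernels of any depth on a curve.

If the smoothness varies in space, the limit is its minimum for $\gamma<1/2$ and its mean for $\gamma>1/2$, and the estimator is unbounded in between. If the smoothness alternates between odd and even frequencies, the limit is first the mean, then a negative number, and finally the minimum. Only the minimum is correct, so no exponent $\gamma\ne1/2$ is consistent. We also prove that a block estimator built from the same projections is consistent, in any dimension.

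## 1 Introduction

Consider i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times\{-1,1\}$, $i\le n$, and put $f^*(x)=2\mathbb P(Y=1\mid X=x)-1$. Let $K$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and eigenvalue decay rate $\beta$. Lai et al. [1] show that the minimax classification excess risk over $[\mathcal H]^s$ is of order $n^{-s\beta/(2s\beta+2)}$ for Sobolev kernels.

To attach a value of $s$ to a data set, they introduce Truncation Estimation and use it to rank MNIST, Fashion-MNIST and CIFAR-10. They give no theory for it, but anticipate two difficulties. The first is label noise, which motivates the truncation. The second is a target with smoothness $s_1$ on odd frequencies and $s_2$ on even ones, for which they expect an answer between the two.

We ask what the method estimates when label noise is negligible. One might expect the truncation point to affect only its accuracy. In fact, it changes the quantity being estimated.

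### 1.1 Our contribution

*i)* We find the limit of Truncation Estimation with $J=n^\gamma$. In the table, $s$ is the smallest smoothness present, which is the true value, and $\bar s$ is the mean smoothness. The exponent $\gamma_0$ is explicit, and $\gamma_*$ marks the noise level.

| Smoothness varies | $\gamma<\gamma_0$ | $\gamma_0<\gamma<1/2$ | $1/2<\gamma<\gamma_*$ |
|---|---|---|---|
| in space | $s$ | $s$ | $\bar s$ |
| in frequency | $\bar s$ | $s-1/2$ | $s$ |

In the first row, the estimator overshoots without bound on its way from $s$ to $\bar s$.

*ii)* We show that these limits hold for neural tangent kernels (NTKs) of every depth when the inputs lie on a curve. In particular, the method can reverse the ranking of two data sets.

*iii)* We give an estimator that is consistent for every bounded kernel and every target with a regularly varying spectral tail. It covers both rows, and so handles the mixed smoothness problem left open in [1].

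### 1.2 Related works

Braun et al. [2] bound label projections from above, which does not determine their logarithms. Power laws are fitted to cumulative squared projections in [3, 4], and Wei et al. [5] estimate the exponent under a random matrix hypothesis. Our block estimator takes the idea of pooling squares from this line of work. We know of no earlier limit theorem for Truncation Estimation.

The closest general theory for individual eigenvectors is that of Jirak and Wahl [6]. It covers indices with $j\log j\lesssim\sqrt{n/\log n}$, and Lemma A.4 adapts their contraction argument. The last column of the table lies beyond that range.

There we use Anderson localization, which is a tool here and not our discovery. Modes of a disordered harmonic chain are known to localize beyond index $\sqrt n$ [7, 8], and localization was studied for distance matrices in [9]. We prove the version we need using Prüfer variables and spectral averaging, in the spirit of [10, 11].

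## 2 Preliminaries

### 2.1 Interpolation Smoothness

Let $\mu$ be the law of $X$. Let $L$ be the integral operator of $K$ on $L^2(\mu)$, with positive eigenvalues $\lambda_j$ and orthonormal eigenfunctions $e_j$. For $f^*=\sum_jf_je_j$, define the spectral tail
$$F(\lambda)=\sum_{\lambda_j\le\lambda}f_j^2 .$$
Membership in $[\mathcal H]^t$ means $\sum_j f_j^2\lambda_j^{-t}<\infty$. If $F$ is regularly varying at $0$ with index $s>0$, then $s=\sup\{t:f^*\in[\mathcal H]^t\}$. The embedding index $\alpha_0$ is the infimum of those $\alpha\le 1$ for which $[\mathcal H]^\alpha\hookrightarrow L^\infty(\mu)$.

### 2.2 Truncation Estimation

Let $G=(K(X_i,X_k)/n)_{i,k\le n}$ have eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and unit eigenvectors $v_j$. Put $p_j=Y^\top v_j$ and $\Lambda_j=\log\max(|p_j|,1/n)$. The floor $1/n$ only keeps the logarithms bounded. Regressing $\Lambda_j$ on $\log j$ for $j\le J$ gives
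$$\hat r_J=-\sum_{j\le J}w_j\Lambda_j,\qquad \hat s_J=\frac{2\hat r_J-1}{\beta},\qquad w_j=\frac{\log j-J^{-1}\log J!}{\sum_{i\le J}(\log i-J^{-1}\log J!)^2}.$$

**Notations.** We write $\ell=\log n$, $\|\cdot\|$ for the $L^2(\mu)$ norm, $\mu_n$ for the empirical measure, and $\langle y,z\rangle_n=n^{-1}\sum_iy_iz_i$. Functions are identified with their sample vectors where needed, and $u_j=\sqrt n\,v_j$. "W.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (First-order Sobolev kernel).** The marginal $\mu$ is uniform on $[0,1]$. The space $\mathcal H$ is either $H^1[0,1]$ (the *free* case) or $\{g\in H^1:g(0)=0\}$ (the *pinned* case). After multiplying $K$ by a constant,
$$\big|\|g\|_{\mathcal H}^2-\|g'\|^2\big|\le C|g|_*^2,\qquad |g|_*^2:=\|g\|^2+g(0)^2+g(1)^2 .$$

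Such kernels have $\beta=2$ and $\alpha_0=1/2$. Examples are the Laplace kernel and $\min(x,x')$, on which [1] test their method.

Put $\theta_0=\pi/2$ in the free case and $\theta_0=0$ in the pinned case. Let $c_l(x)\propto\sin(\theta_0+k_lx)$, with $k_l=(l-\frac12)\pi-\theta_0$ and $l\ge1$, be the corresponding orthonormal basis. For the min kernel, $c_l=e_l$.

**Assumption 2 (Mixed smoothness).** Let $s_m\in(0,1/2)$ and $r_m=s_m+1/2$. The target $f^*$ is independent of the inputs. It is one of the following series $f$, with independent standard normal $Z$'s, conditioned on $\|f\|_\infty\le1$.

- **(S) Space.** The interval $[0,1]$ is split into intervals $I_1,\dots,I_M$. On $I_m$,
$$f=\sum_{l\ge1}(1+k_{m,l}^2)^{-r_m/2}Z_{m,l}c_{m,l},$$
where $c_{m,l}$ is the orthonormal cosine basis of $I_m$, with frequencies $k_{m,l}=\pi(l-1)/|I_m|$. Put $\bar s=\sum_m|I_m|s_m$.
- **(F) Frequency.** Here $s_1>s_2$ and $f=\sum_l\tau_lZ_lc_l$, where $\tau_l=(1+k_l^2)^{-r_1/2}$ for odd $l$ and $\tau_l=(1+k_l^2)^{-r_2/2}$ for even $l$. Put $\bar s=(s_1+s_2)/2$.

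These centred Gaussian series are continuous on each closed piece, so the conditioning event has positive probability. Model (F) is a Gaussian version of the example in [1]. Set
$$s=\min_ms_m,\qquad \gamma_*=\frac1{1+2\max_ms_m}>\frac12 .$$
The condition $\gamma<\gamma_*$ says that even the smallest coefficient scale at index $n^\gamma$ exceeds the noise level $n^{-1/2}$ by a power of $n$.

**Proposition 3.1 (True smoothness).** *Under Assumptions 1 and 2, almost surely $F(\lambda)\sim C\lambda^s$ as $\lambda\to0$.*

### 3.2 Limits of Truncation Estimation

Both theorems use Assumptions 1 and 2 and take $J=\lfloor n^\gamma\rfloor$. Limits are in probability over the target and the sample.

**Theorem 3.2 (Space).** *In model (S),*
$$\hat s_J\to\begin{cases}s,&0<\gamma<1/2,\\ \bar s,&1/2<\gamma<\gamma_*.\end{cases}$$
*Moreover, for $0<\gamma_1<1/2<\gamma_2<\gamma_*$,*
$$\int_{\gamma_1}^{\gamma_2}\hat s_{\lfloor n^\gamma\rfloor}\,d\gamma\to\gamma_2\bar s-\gamma_1s.\tag{1}$$

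The right side of (1) is at least $(\bar s-s)/2$, however short the interval. Hence, if $\bar s>s$, the maximum of $\hat s_J$ over $n^{1/2-\epsilon}\le J\le n^{1/2+\epsilon}$ tends to infinity for every $\epsilon>0$.

**Theorem 3.3 (Frequency).** *In model (F), with $\gamma_0=1/(2+2s_1-2s_2)$,*
$$\hat s_J\to\begin{cases}\bar s,&0<\gamma<\gamma_0,\\ s-1/2,&\gamma_0<\gamma<1/2,\\ s,&1/2<\gamma<\gamma_*.\end{cases}$$

The expectation of [1] is thus correct only in the first range. In the second, the estimated smoothness is negative.

One mechanism explains both theorems. Below index $\sqrt n$, an eigenvector has essentially one frequency and covers the whole interval. Above it, an eigenvector occupies one location and mixes both parities. Each projection reflects the roughest component that its eigenvector meets, and the fit averages these exponents. The negative limit arises because even coefficients leak into odd projections with a factor $j/\sqrt n$, which grows with $j$.

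**Corollary 3.4.** *Under Assumption 1, for every $\gamma\in(0,1)\setminus\{1/2\}$ there is a model in Assumption 2 with $\gamma<\gamma_*$ in which $\hat s_J$ converges to a wrong value.*

For $\gamma<1/2$, take (F) with $\gamma_0\ne\gamma$. For $\gamma>1/2$, take (S) with small unequal $s_m$. Passing to a subsequence of $n$ shows that the estimator is inconsistent for almost every fixed target in that model.

## 4 Applications in Neural Networks

The ReLU NTK with $D$ hidden layers used in [1] is
$$K_{ntk}(x,x')=\sum_{i=0}^D\kappa_1^{(i)}(u)\prod_{k=i}^{D-1}\kappa_0(\kappa_1^{(k)}(u)),\qquad u=\langle x,x'\rangle .$$
Here $\kappa_0(\cos t)=1-t/\pi$, $\kappa_1(\cos t)=(\sin t+(\pi-t)\cos t)/\pi$, and superscripts denote iteration.

**Proposition 4.1.** *Let $\Gamma:[0,1]\to\mathbb S^{d-1}$ be a smooth injective curve of constant speed containing no antipodal pair. For all $d\ge2$ and $D\ge1$, the kernel $K_{ntk}(\Gamma(x),\Gamma(x'))$ satisfies Assumption 1.*

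For such data, the limits of Section 3 therefore hold at every depth. Consider one target with smoothness $0.2$ everywhere, and another with smoothness $0.1$ on a tenth of the curve and $0.4$ elsewhere. The true values are $0.2$ and $0.1$. With $J=\lfloor n^{0.55}\rfloor$, the estimates tend to $0.2$ and $0.37$, which reverses the ranking.

## 5 Estimation of smoothness

The failure comes from taking logarithms of individual projections. Define instead
$$\hat B(\lambda)=\frac1n\sum_{j:\ \lambda<\hat\lambda_j\le2\lambda}p_j^2,\qquad \tilde s_\lambda=\log_2\frac{\hat B(2\lambda)}{\hat B(\lambda)} .$$
This estimator does not require $\beta$. The next theorem needs neither Assumption 1 nor Assumption 2.

**Theorem 5.1.** *Let $K$ be a bounded measurable kernel with separable RKHS and embedding index $\alpha_0$. Suppose that $f^*=\sum_jf_je_j$ and that $F$ is regularly varying at $0$ with index $s>0$. If $\lambda=n^{-\vartheta}$ with $0<\vartheta<1/(s+\alpha_0)$, then $\tilde s_\lambda\to s$ in probability.*

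When $\alpha_0=1/\beta$, this allows every index $n^\gamma$ with $\gamma<1/(s\beta+1)$, which is the whole range below the noise level. By Proposition 3.1, $\tilde s_\lambda$ is consistent in every case of Theorems 3.2 and 3.3.

**Limitations.** Theorems 3.2 and 3.3 concern intrinsic dimension one and Gaussian targets with $s_m<1/2$. They do not give the limits at $\gamma=1/2$ or, in (F), at $\gamma=\gamma_0$. They make no claim about the values reported in [1] for image data.

## 6 Discussion

Truncating below the noise level does not make Truncation Estimation consistent. Small truncation points average smoothness over frequencies, and large ones average it over space. The projections still contain the correct exponent, and summing their squares before taking a logarithm recovers it. The limit of the original estimator in higher intrinsic dimension remains open.

## A Appendix

Sections A.1–A.5 prove Theorems 3.2 and 3.3, and the remaining proofs follow. In A.1–A.5, fix $\gamma\in(0,\gamma_*)\setminus\{1/2\}$ and put $r=s+1/2$, $\bar r=\bar s+1/2$ and $r_+=\max_m r_m<1$. A property holds *for most $j$* if it holds on a subset of $[J/\ell^3,J]$ that omits $O(J/\ell^3)$ of the indices $1,\dots,J$.

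### A.1 Some bounds

Order the sample and set $X_0=0$, $X_{n+1}=1$. Union bounds and Bernstein's inequality show that w.h.p., simultaneously for all intervals $I$,
$$\max_i(X_{i+1}-X_i)\le2\ell/n,\qquad |\mu_n(I)-|I||\le C\ell\big(\sqrt{|I|/n}+1/n\big).\tag2$$

For $y\in\mathbb R^n$, let $\bar y\in\mathcal H$ be the interpolant minimizing $\|\bar y'\|$, which is piecewise linear. Define the symmetric matrix $A$ by $\langle y,Ay\rangle_n=\|\bar y'\|^2$. Let $a_1<a_2<\cdots$ be its eigenvalues, with eigenvectors $\phi_j$ normalized by $\|\phi_j\|_n=1$. Then
$$\int g'\bar\phi_j'=a_j\langle g,\phi_j\rangle_n\qquad(g\in\mathcal H).\tag3$$
Define $A_m$ in the same way from the points in $I_m$, with free ends and the same weight $1/n$.

By (2), $\|\bar y\|^2\le C\ell\|y\|_n^2$. Apply $\|\bar y\|_\infty^2\le\|\bar y\|^2+2\|\bar y\|\|\bar y'\|$ on the span of $\{\phi_i:a_i\le t\}$ to obtain
$$\sup_x\sum_{a_i\le t}\bar\phi_i(x)^2\le C\ell\sqrt t\qquad(t\ge1).\tag4$$

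**Lemma A.1.** *Let $\rho\in(1/2,1)$ and $\varepsilon(t)=\ell(t^{1/4}n^{-1/2}+t^{1/2}n^{-1})$. On the event (2), for all $y$,*
$$\Big|\sum_l(1+k_l^2)^{-\rho}\langle c_l,y\rangle_n^2-\langle y,(1+A)^{-\rho}y\rangle_n\Big|\le C\langle y,\varepsilon(1+A)(1+A)^{-\rho}y\rangle_n .$$
*The same holds on $I_m$ with $c_{m,l}$, $k_{m,l}$ and $A_m$.*

*Proof.* For $t\ge1$, split the interval into cells of length comparable to $t^{-1/2}$. Integrating by parts on each cell and using (2) gives
$$\big|\|g\|_n^2-\|g\|^2\big|\le C\varepsilon(t)(\|g\|^2+t^{-1}\|g'\|^2).$$
Now
$$Q_t:=\sum_l\frac{\langle c_l,y\rangle_n^2}{t+k_l^2}=\sup_{g\in\mathcal H}\big\{2\langle g,y\rangle_n-\|g'\|^2-t\|g\|^2\big\}.$$
Replacing $\|g\|$ by $\|g\|_n$ turns the supremum into $\hat Q_t=\langle y,(t+A)^{-1}y\rangle_n$. Comparing the two quadratic forms gives $|Q_t-\hat Q_t|\le C\varepsilon(t)\hat Q_t$.

Integrate against $\pi^{-1}\sin(\pi\rho)(t-1)^{-\rho}dt$ over $t>1$. This maps $(t+a)^{-1}$ to $(1+a)^{-\rho}$. For $b\in\{1/4,1/2\}$, it maps $t^b(t+a)^{-1}$ to at most $C(1+a)^{b-\rho}$. ∎

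### A.2 Eigenvectors

**Lemma A.2.** *Put $\Delta=J/\ell^{13}$ and $\delta=\ell^{-4}$. The following hold w.h.p.*

*(a) For $j\le3J$, $\sqrt{a_j}=k_j+O(j\ell/\sqrt n+j^2/n)$.*

*(b) For most $j$, $\min_{i\ne j}|a_i-a_j|\ge2\Delta$.*

*(c) If $\gamma>1/2$, each $j\in[J/\ell^3,J]$ has a centre $x_j$ such that $|\bar\phi_j(x)|+|\bar\phi_j'(x)|\le n^{-10}$ whenever $|x-x_j|\ge\delta$. For most $j$, the centre is at distance at least $3\delta$ from any fixed finite set.*

*Proof.* **Step 1: Prüfer variables.** Write $X_i-X_{i-1}=\xi_i/S$, where the $\xi_i$ are i.i.d. standard exponentials and $S=\sum_{i\le n+1}\xi_i$. W.h.p. $S=n+O(\sqrt n\ell)$. With $a=nS\omega^2$ and $z_i=\bar y'(X_i+)/(S\omega)$, the equation $Ay=ay$ reads
$$y_i=y_{i-1}+\omega\xi_iz_{i-1},\qquad z_i=z_{i-1}-\omega y_i,\qquad z_n=0 .$$
Write $(y_i,z_i)=R_i(\sin\theta_i,\cos\theta_i)$, starting from the angle $\theta_0$. Step $i$ runs the flow $\dot\theta=\cos^2\theta$ for time $\omega\xi_i$, then $\dot\theta=\sin^2\theta$ for time $\omega$. The corresponding rates of change of $\log R$ are $\frac12\sin2\theta$ and $-\frac12\sin2\theta$.

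Thus $\theta_i$ increases with $\omega$ and with the initial angle, and the angle maps commute with adding $\pi$. The $j$th eigenfrequency solves $\theta_n(\omega_j)=(j-\frac12)\pi$.

For one step from angle $\theta$, Taylor expansion gives the increments
$$\theta_i-\theta_{i-1}=\omega+\omega(\xi_i-1)\cos^2\theta+O(\omega^2(1+\xi_i)^2),$$
$$\log\frac{R_i}{R_{i-1}}=\frac\omega2(\xi_i-1)\sin2\theta+\omega^2\cos2\theta\Big[\Big(\frac{\xi_i^2}2-\xi_i\Big)\cos^2\theta-\frac{\sin^2\theta}2\Big]+O(\omega^3(1+\xi_i)^3).$$
The second has conditional mean $\omega^2(\frac18+h'(\theta))+O(\omega^3)$, where $h(\theta)=-\frac18\sin2\theta+\frac1{32}\sin4\theta$. Hence $\log R_i-\omega h(\theta_i)$ has drift $\omega^2/8+O(\omega^3)$.

All increments are $O(\omega(1+\xi_i))$. Fix $\omega\le1$, an initial angle, and $\ell^2\le N\le n$. The martingale Bernstein inequality gives, with probability at least $1-e^{-c\ell^2}$ and for all $i\le N$,
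$$|\theta_i-\theta_0-i\omega|\le C(\omega\sqrt N\ell+\omega^2N),\tag5$$
$$|\log(R_i/R_0)-i\omega^2/8|\le C(\omega\sqrt N\ell+\omega^3N).\tag6$$
By monotonicity and a grid of mesh $n^{-2}$, (5) holds w.h.p. with an extra $O(1/n)$ for all $\omega\le1$, all initial angles and all runs of consecutive steps. Call this event $\mathcal G$. Taking $N=n$ gives $\omega_{3J}\le\omega_*:=10J/n$, and then (a).

**Step 2: Spectral averaging.** For $j\ge2$, let $\pi_j(i)$ be the fraction of $\|\bar\phi_j'\|^2$ carried by $[X_{i-1},X_i]$. Then $\sum_{i\le n}\pi_j(i)=1$. Differentiating the Rayleigh quotient gives $\xi_i\,\partial_{\xi_i}\log\omega_j=-\pi_j(i)/2$.

Let $B\subset\{1,\dots,n\}$, and let $\Omega\subset(0,\infty)$ depend only on the $\xi_i$ with $i\notin B$. Condition on these and on the ratios within $B$. The variable $\log\sum_{i\in B}\xi_i$ has density at most $C\sqrt{|B|}$, and $\log\omega_j$ is monotone in it, with derivative $-\pi_j(B)/2$. Changing variables yields
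$$\mathbb E[\pi_j(B)\mathbf 1\{\omega_j\in\Omega\}]\le C\sqrt{|B|}\;\mathbb E\int_\Omega\frac{d\omega}\omega.\tag7$$

**Step 3: Proof of (b).** For $\gamma<1/2$, use (a). Otherwise, partition $\{1,\dots,n\}$ into blocks of length between $N$ and $2N$, where $N=\lceil(\omega_*\ell^2)^{-2}\rceil$.

For a block $B$, let $\theta^+(\omega)$ be the angle entering it. Let $\theta^-(\omega)$ be the exit angle that the remaining steps map to $\pi/2$. The function $\Theta(\omega)=\theta^++\omega|B|-\theta^-$ is continuous, increasing and independent of $(\xi_i)_{i\in B}$.

On $\mathcal G$, (5) gives $|\Theta(\omega_j)-(j-1)\pi|\le1$ for $j\le J+1$. Therefore $\omega_j^B:=\Theta^{-1}((j-\frac12)\pi)$ lies in $[\omega_j,\omega_{j+1}]$. Apply (7) with $\Omega=[e^{-\epsilon}\omega_j^B,\omega_j^B]$ and sum over blocks:
$$\mathbb P(\mathcal G,\ \omega_{j+1}\le e^\epsilon\omega_j)\le C\epsilon n/\sqrt N\le C\epsilon J\ell^2 .$$
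Take $\epsilon=1/(J\ell^6)$. By Markov's inequality and (a), w.h.p. both gaps adjacent to $a_j$ exceed $cJ/\ell^{12}$ for most $j$.

**Step 4: Proof of (c).** The solution run backwards from $z_n=0$ obeys the same recursion after $z\mapsto-z$, up to a half step. So it also satisfies (6).

Let $\Omega_m$ consist of those $\omega\in[1/n,1]$ for which (6), with $N=n$, fails for the forward solution up to $m-1$ or for the backward solution down to $m$. This set does not depend on $\xi_m$. By (7),
$$\mathbb E\sum_{j\ge2}\sum_m\pi_j(m)\mathbf 1\{\omega_j\in\Omega_m\}\le Cn^2\ell e^{-c\ell^2}.$$
W.h.p. the sum is below one, so every $j\ge2$ has an $m$ with $\omega_j\notin\Omega_m$.

Take $j\in[J/\ell^3,J]$ and such an $m$. Since $|\log(R_m/R_{m-1})|\le C\omega_j\ell$, the eigenvector satisfies
$$\log(R_i/R_m)\le-\omega_j^2|i-m|/8+C(\omega_j\sqrt n\ell+\omega_j^3n).$$
Here $\omega_j^2n\ge n^c$, and the error term is at most $n^{-c}\omega_j^2n$. Normalization gives $R_m\le Cn$. The decay follows with $x_j=X_m$.

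Finally, an eigenvector centred within $3\delta$ of a given point has at least half its mass within $4\delta$ of that point. By (2) and (4), there are at most $C\delta\ell J=CJ/\ell^3$ such indices. ∎

**Lemma A.3.** *W.h.p., for most $j$ and a suitable choice of sign, $\|u_j-\phi_j\|_n\le\ell^C/J$.*

*Proof.* The quantity $\langle y,G^{-1}y\rangle_n$ is the least value of $\|\bar y+g\|_{\mathcal H}^2$ over $g\in\mathcal H$ vanishing on the sample. Such $g$ satisfy $\int\bar y'g'=0$ and $|g|_*^2\le C(\ell/n)\|g'\|^2$. Assumption 1 therefore gives $G^{-1}=A+E$, where
$$|\langle y,Ey\rangle_n|\le C(\ell\|y\|_n^2+y_1^2+y_n^2).$$
Let $j$ satisfy Lemma A.2(b), and let $z\in\mathbb C$ with $|z-a_j|=\Delta$. By Cauchy–Schwarz, the operator norm of $|A-z|^{-1/2}E|A-z|^{-1/2}$ is at most $C\epsilon_j$, where
$$\epsilon_j=\frac\ell\Delta+\sum_i\frac{\phi_i(X_1)^2+\phi_i(X_n)^2}{|a_i-a_j|+\Delta}.$$
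These $a_j$ are $2\Delta$-separated. Hence $\sum_j(|a_i-a_j|+\Delta)^{-1}$ is at most $C\ell/\Delta$, and at most $2J/a_i$ when $a_i>4a_J$. By (4), $\sum_j\epsilon_j\le\ell^C$. Thus $\epsilon_j\le\ell^C/J$ for most $j$.

For such $j$, a Neumann series shows that $A+tE$, $0\le t\le1$, has no eigenvalue on the circle. So the circle encloses exactly the $j$th eigenvalue of $G^{-1}$. On the circle, the resolvents of $A$ and $G^{-1}$ differ by at most $C\epsilon_j/\Delta$. The spectral projectors therefore differ by at most $C\epsilon_j$. ∎

**Lemma A.4.** *Let $\gamma<1/2$, $n_*=n^{4+1/s}$ and $E_{lq}=\int c_lc_q\,d(\mu_n-\mu)$. For $j\le J$, write $d_l=\int c_l\bar\phi_j$ and $b_l=\langle c_l,\phi_j\rangle_n$. W.h.p., $|E_{lq}|\le\ell/\sqrt n$ for $l,q\le n_*$, and for all $j\le J$, up to sign,*
$$|d_j-1|+|b_j-1|+\sum_{l\ne j}|d_l|\le n^{-c},\qquad\sum_{l>n_*}|d_l|\le n^{-2}.$$
*Moreover, for $l\le n_*$ with $l\neq j$,*
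$$d_l=\frac{a_j\zeta_l}{k_l^2-a_j},\qquad b_l=\frac{k_l^2\zeta_l}{k_l^2-a_j},\qquad\zeta_l=E_{lj}+O(n^{-1/2-c}).$$

*Proof.* The bound on $E_{lq}$ follows from Hoeffding's inequality. By (3), $k_l^2d_l=a_jb_l$. Since $|b_l|\le\sqrt2$, the tail bound follows.

Also $b_l=d_l+\zeta_l$ with $\zeta_l=\sum_qE_{lq}d_q$, which gives the formulas for $d_l$ and $b_l$. Lemma A.2(a) implies $\sum_{l\ne j}a_j/|k_l^2-a_j|\le Cj\ell$. Hence
$$\sum_{l\ne j}|d_l|\le Cj\ell^2n^{-1/2}\sum_l|d_l|+n^{-1}.$$
Since $\|\phi_j\|_n=1$ and $\|c_j\|_n^2=1+E_{jj}$, we get $|d_j|=1+O(n^{-c})$. The remaining claims follow by substitution. ∎

### A.3 Reduction to conditional variances

The weights $w_j$ increase with $j$ and satisfy $\sum w_j=0$, $\sum w_j\log j=1$ and $\sum|w_j|=O(1)$. For $\lfloor t\rfloor=J$, comparing sums with integrals gives
$$w_j=t^{-1}(1+\log(j/t))+O(\ell^3/J^2).\tag8$$
In particular, $O(J/\ell^3)$ terms of size $O(\ell)$ contribute $o(1)$ to a weighted sum.

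Suppose a set $\mathcal C$ of indices has $\#(\mathcal C\cap[1,t])=\varpi t+O(J/\ell^3)$ for all $t\le J$. Summation by parts then gives
$$\sum_{j\in\mathcal C}w_j=o(1/\ell),\qquad\sum_{j\in\mathcal C}w_j\log j=\varpi+o(1).\tag9$$

Let $f$ be the unconditioned series. Put $W_j=\langle f,\phi_j\rangle_n$ and $\sigma_j^2=\operatorname{Var}(W_j\mid X)$. We call the $W_j$ *weakly correlated* if, given $X$, there is a jointly Gaussian decomposition $W_j=W_j'+W_j''$ with two properties: $\operatorname{Var}W_j''=o(\sigma_j^2)$ uniformly, and the covariance matrix of $(W_j'/\sigma_j)$ has operator norm at most $\ell^C$.

**Lemma A.5.** *Suppose that w.h.p., on a set $\mathcal J$ of most indices determined by $X$, the $W_j$ are weakly correlated and $\sigma_j\ge cJ^{-r_+}$. Then*
$$\hat r_J=-\sum_{j\in\mathcal J}w_j\log\sigma_j+o_P(1).$$
*Also, w.h.p. $\Lambda_j=\ell/2+\log\sigma_j+O(\log\ell)$ for most $j$.*

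*Proof.* Conditioning on $\|f\|_\infty\le1$ preserves statements that hold w.h.p. Lemma A.3 and Hoeffding's inequality for the label noise give, for most $j$,
$$|p_j/\sqrt n-W_j|\le\ell^C/J+\ell/\sqrt n\le n^{-c}\sigma_j .$$
The last step uses $r_+<1$ and $\gamma<\gamma_*$.

W.h.p., $n^{-2}\le|W_j|/\sigma_j\le\ell$ throughout $\mathcal J$, and $|W_j|/\sigma_j\ge\ell^{-4}$ for most $j$. So for most $j$ the floor is inactive and $\Lambda_j=\ell/2+\log|W_j|+o(1)$. The other terms are $O(\ell)$ and may be dropped.

It remains to show that $\sum_{\mathcal J}w_j\log|W_j/\sigma_j|\to0$, which we do under the unconditioned law. The conditional mean is $o(1)$. Since $\log|\cdot|$ is even, its Hermite expansion bounds the covariance of two logarithms by $C\operatorname{Corr}(W_i,W_j)^2$. Weak correlation then bounds the conditional variance by $C(\ell/J)^2J\ell^C+o(1)$. ∎

### A.4 Proof of Theorem 3.2

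**Step 1: $\gamma<1/2$.** Put $\tilde f_q=\int fc_q$. The overlaps $\int_{I_m}c_{m,l}c_q$ are bounded by $C/(1+|k_{m,l}-k_q|)$, and their squares sum over $l$ to $|I_m|+O(1/q)$.

Terms with $k_{m,l}\le k_q/2$ contribute $O(q^{-2})$ to $\operatorname{Var}\tilde f_q$. The other terms with $|k_{m,l}-k_q|>t$ contribute $O(q^{-2r}/t)$. Hence $\operatorname{Var}\tilde f_q\sim Cq^{-2r}$.

By Hoeffding's inequality, w.h.p. the empirical overlaps differ from the true ones by at most $\ell/\sqrt n$ for $l,q\le n_*$. Frequencies $l>n_*$ carry total variance $O(1/n)$. Thus $\langle f,c_q\rangle_n-\tilde f_q$ has conditional standard deviation $O(\ell/\sqrt n)$ for $q\le n_*$.

Since $W_j=\sum_qd_q\langle f,c_q\rangle_n$, Lemma A.4 bounds the conditional standard deviation of $W_j-\tilde f_j$ by
$$Cn^{-c}j^{-r}+C\ell n^{-1/2}\Big(1+\sum_{q\le j/2}q^{-r}\Big)=o(j^{-r}).$$
Let $W_j'$ be the part of $\tilde f_j$ with $|k_{m,l}-k_j|\le\ell$. These variables are independent at index distance greater than $\ell$, so the $W_j$ are weakly correlated. As $\sigma_j\sim Cj^{-r}$, Lemma A.5 and (9) give $\hat r_J\to r$.

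**Step 2: $\gamma>1/2$.** Let $\mathcal C_m$ contain the indices whose centre lies in $I_m$, at distance at least $3\delta$ from its endpoints. By Lemma A.2(c), these classes cover most $j$.

For $j\in\mathcal C_m$, the vector $(A_m-a_j)(\phi_j|_{I_m})$ is supported on the two extreme sample points of $I_m$. Its entries there are at most $n\cdot n^{-10}$. So $\phi_j$ is within $2n^{-9}$ of a vector $\psi_j$ that is supported in $I_m$ and lies in the spectral subspace $|A_m-a_j|\le1$.

Take $W_j'=\langle f,\psi_j\rangle_n$. Lemma A.1 gives $\sigma_j\sim(\pi j)^{-r_m}$. Different classes give independent $W_j'$. Within a class, the $\psi_j$ have Gram matrix $I+O(n^{-7})$ and lie in the spectral range $[cJ^2/\ell^6,CJ^2]$. Lemma A.1 therefore also gives weak correlation.

The $\psi_j$ are linearly independent, so $\#(\mathcal C_m\cap[1,t])$ is at most the number of eigenvalues of $A_m$ not exceeding $a_t+1$. Condition on the number of points in $I_m$, rescale, and apply Lemma A.2(a). This number of eigenvalues is $|I_m|t+O(Jn^{-c})$. Since the classes cover most indices and $\sum_m|I_m|=1$, the upper bounds force
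$$\#(\mathcal C_m\cap[1,t])=|I_m|t+O(J/\ell^3).$$
Lemma A.5 and (9) now give $\hat r_J\to\sum_m|I_m|r_m=\bar r$.

**Step 3: Proof of (1).** Let $\Phi(t)=t^{-1}\sum_{j\le t}\log(t/j)\Lambda_j$, a continuous and piecewise smooth function. By (8) and $|\Lambda_j|\le\ell$,
$$t\Phi'(t)=-\hat r_{\lfloor t\rfloor}+O(\ell^4/t).$$
Steps 1 and 2, with the last assertion of Lemma A.5, give
$$\Phi(n^{\gamma_1})/\ell\to\tfrac12-\gamma_1r,\qquad\Phi(n^{\gamma_2})/\ell\to\tfrac12-\gamma_2\bar r .$$
Thus $\int_{\gamma_1}^{\gamma_2}\hat r_{\lfloor n^\gamma\rfloor}d\gamma\to\gamma_2\bar r-\gamma_1r$. Since $\hat s_J=\hat r_J-1/2$, this is (1). ∎

### A.5 Proof of Theorem 3.3

**Step 1: Leakage for $\gamma<1/2$.** For $j\in[J/\ell^3,J]$, we have $W_j=\sum_l\tau_lb_lZ_l$. By Lemma A.4, $|b_l|\le C\ell j/(\sqrt n|l-j|)$ for $0<|l-j|\le j/2$, and $|b_l|\le C\ell/\sqrt n$ for $|l-j|>j/2$ with $l\le n_*$. The terms $l>n_*$ have variance $O(1/n)$. Hence
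$$\sum_{l\ne j}\tau_l^2b_l^2\le C\ell^2j^{2-2r_2}/n .$$
This is $o(\tau_j^2)$ for even $j$, and also for odd $j$ if $\gamma<\gamma_0$. In these cases take $W_j'=\tau_jZ_j$, so that $\sigma_j\sim\tau_j$. For $\gamma<\gamma_0$, Lemma A.5 and (9) give $\hat r_J\to(r_1+r_2)/2$.

**Step 2: $\gamma_0<\gamma<1/2$.** For odd $j$, define
$$V_j=\sum_{q\text{ odd},\ |q|\le\ell^{12}}\frac{nE_{j+q,j}^2}{(2\pi q)^2},$$
and let $W_j'$ be the corresponding terms $l=j+q$ of $W_j$. Lemma A.4 gives $\operatorname{Var}W_j'=(\pi j)^{2-2r_2}n^{-1}(V_j+O(n^{-c}))$. By the bounds in Step 1, all other terms, including $l=j$, have total variance $O(\ell^{-10}j^{2-2r_2}/n)$.

We have $\mathbb EV_j\le C$. The Berry–Esseen theorem, applied to the term $q=1$, gives $\mathbb P(V_j\le t)\le C(\sqrt t+n^{-1/2})$. So w.h.p. only $O(J/\ell^3)$ odd indices have $V_j<\ell^{-8}$, and we discard them. For the others,
$$\log\sigma_j=(1-r_2)\log(\pi j)-\ell/2+U_j/2+o(1),\qquad U_j=\log\max(V_j,\ell^{-8}).$$
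The covariance matrix of the $W_j'$ has bandwidth $O(\ell^{12})$, which gives weak correlation.

It remains to remove the $U_j$. The bounds on $V_j$ show that they have bounded fourth moments. Moreover,
$$c_{j+q}(x)c_j(x)=\cos(q\pi x)-\cos(2\theta_0)\cos((k_{j+q}+k_j)x).$$
These cosines are bounded, and orthogonal at distinct frequencies. The tail in $q$ of $V_j$ is uniformly small in mean. By the multivariate central limit theorem, $(V_i,V_j)$ therefore has one and the same limit law whenever $n,i,j,|i-j|\to\infty$.

Consequently $\mathbb EU_iU_j$ tends to a constant. Since the weights of the odd indices sum to $o(1)$ and $\sum|w_j|=O(1)$, we get $\mathbb E(\sum_{j\text{ odd}}w_jU_j)^2\to0$. Lemma A.5 and (9) give
$$\hat r_J\to\tfrac12r_2+\tfrac12(r_2-1)=r_2-\tfrac12 .$$

**Step 3: $\gamma>1/2$.** The covariance function of $f$ is
$$\frac12\sum_{m=1}^2\sum_l\big(1+(-1)^{l+m}\big)(1+k_l^2)^{-r_m}c_l(x)c_l(y).$$
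By Lemma A.1, the non-alternating part contributes $(\frac12+o(1))(\pi j)^{-2r_2}$ to $\sigma_j^2$.

Up to a constant, the alternating part is a linear combination of the series $\sum_l(-1)^l(1+k_l^2)^{-r_m}\cos(k_lt)$ at $t=x\pm y$. Second differences of $(1+k_l^2)^{-r_m}$ are $O(l^{-2r_m-2})$, and $2r_m+2>3$. Summing by parts twice shows that these series have $C^2$ norm $O(\delta^{-4})$ at distance at least $\delta$ from the odd integers.

For most $j$, the centre $x_j$ is at least $3\delta$ from $\{0,\frac12,1\}$. Choose a smooth cutoff $\chi$ that equals one within $\delta$ of $x_j$, vanishes beyond $2\delta$, and has $|\chi'|\le C/\delta$. Let $g(x,y)$ be the alternating part multiplied by $\chi(x)\chi(y)$. Then $|\partial_x\partial_yg|\le\ell^C$. By Lemma A.2(c), and (3) in each variable, the alternating contribution to $\sigma_j^2$ is
$$a_j^{-2}\iint\partial_x\partial_yg\;\bar\phi_j'(x)\bar\phi_j'(y)\,dx\,dy+O(n^{-10})=O(\ell^C/a_j)=o(j^{-2r_2}).$$

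Finally, $\tau_l^2\le(1+k_l^2)^{-r_2}$, so Lemma A.1 bounds the covariance matrix of $(W_j/\sigma_j)$ by a constant. Lemma A.5 and (9) give $\hat r_J\to r_2$. ∎

### A.6 Proof of Proposition 3.1

Let
$$\mathcal K(\lambda)=\min_{g\in\mathcal H}\{\|f^*-g\|^2+\lambda\|g\|_{\mathcal H}^2\}=\sum_j\frac{\lambda f_j^2}{\lambda+\lambda_j}.$$
Define $\mathcal K_0$ with the penalty $\lambda\|g'\|^2$ instead. In model (S), minimize separately over each $H^1(I_m)$. Then $\mathcal K_0$ is a sum of terms $\frac{\lambda k^2}{1+\lambda k^2}(1+k^2)^{-r_m}Z^2$. The strong law and summation by parts give $\mathcal K_0(\lambda)\sim C\lambda^s$ almost surely.

The minimizer of $\mathcal K$ has $\|g\|\le1$, and $|g|_*^2\le\epsilon\|g'\|^2+C_\epsilon\|g\|^2$. Hence $\mathcal K\ge(1-C\epsilon)\mathcal K_0-C_\epsilon\lambda$.

The minimizer of $\mathcal K_0$ is bounded by one, since clipping cannot increase its cost. Multiply it by a piecewise linear cutoff that vanishes at all endpoints and equals one at distance $\sqrt\lambda$ from them. This gives $\mathcal K\le(1+\epsilon)\mathcal K_0+C_\epsilon\sqrt\lambda$. Since $s<1/2$, we conclude that $\mathcal K\sim\mathcal K_0$.

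With $U(x)=\sum_{1/\lambda_j\le x}f_j^2/\lambda_j$, this says $\int(x+t)^{-1}dU(x)\sim Ct^{-s}$. Karamata's theorem for Stieltjes transforms [13, Theorem 1.7.4] then gives $U(x)\sim Cx^{1-s}$. Therefore $F(\lambda)=\int_{x\ge1/\lambda}x^{-1}dU(x)\sim C\lambda^s$. ∎

### A.7 Proof of Proposition 4.1

The expansion $\kappa_1(\cos t)=1-t^2/2+O(t^3)$ shows that $t\mapsto\arccos\kappa_1(\cos t)$ is smooth on $[0,\pi)$, with slope one at zero. So the NTK is a smooth function of the angle on $[0,\pi)$, with slope $-D(D+1)/(2\pi)$ at zero.

On the curve, therefore, $K(x,y)=be^{-|x-y|}+\varrho(x,y)$ for some $b>0$. Here $\varrho$ is a smooth function of $(x+y,|x-y|)$ whose derivative in the second argument vanishes on the diagonal. Thus $\varrho$ is $C^2$, and smooth on each side of the diagonal.

The RKHS of $be^{-|x-y|}$ is $H^1$, with
$$2b\langle g,h\rangle_0=\int(g'h'+gh)+g(0)h(0)+g(1)h(1).$$
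Put $(Rg)(x)=\langle g,\varrho(x,\cdot)\rangle_0$. Integration by parts gives $\|Rg\|_{H^2}\le C|g|_*$, and then $|\langle g,Rg\rangle_0|\le C|g|_*^2$. In particular $R$ is compact, so $\mathcal H=\operatorname{Ran}(I+R)^{1/2}$ is closed in $H^1$.

As a power series in $u$, the NTK has nonnegative coefficients. They are positive in every even degree at least two, because the term $i=0$ contains the factor $u\kappa_0(u)$. So $\mathcal H$ contains the restrictions of all even polynomials. These are dense in $H^1$, since the curve is embedded and disjoint from its antipodal image.

Hence $\mathcal H=H^1$ and $I+R$ is invertible. The identity
$$\|g\|_{\mathcal H}^2=\|g\|_0^2-\langle g,Rg\rangle_0+\langle Rg,(I+R)^{-1}Rg\rangle_0$$
now gives Assumption 1. ∎

### A.8 Proof of Theorem 5.1

Choose $\alpha\le1$ with $[\mathcal H]^\alpha\hookrightarrow L^\infty$ and $\vartheta(s+\alpha)<1$. Then $\epsilon_n:=\lambda^{-\alpha}/n=o(F(\lambda))$.

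Let $T$ and $T_X$ be the population and sample covariance operators on $\mathcal H$. We use two bounds from [12], also recalled in the appendix of [1]:
$$\|(T+\lambda)^{-1/2}K(x,\cdot)\|_{\mathcal H}^2\le C\lambda^{-\alpha}\ \text{ a.e.},\qquad T_X+\lambda\succeq\tfrac12(T+\lambda)\ \text{ w.h.p.}\tag{10}$$
The second requires $\lambda^{-\alpha}\log(1/\lambda)=o(n)$, which holds here.

**Step 1: Resolvent powers.** Put $h_q=(1+L/\lambda)^{-q}f^*$, so that $h_{q-1}=h_q+Lh_q/\lambda$. As sample vectors,
$$(1+G/\lambda)^{-1}h_{q-1}-h_q=(G+\lambda)^{-1}(Lh_q-Gh_q).$$
The right side is the sample vector of $(T_X+\lambda)^{-1}\int K(x,\cdot)h_q(x)\,d(\mu-\mu_n)$. By (10) and a second moment bound, its squared empirical norm is $O_P(\epsilon_n)$. Induction gives, for each fixed $q$,
$$\|(1+G/\lambda)^{-q}f^*-h_q\|_n^2=O_P(\epsilon_n).$$
Cauchy–Schwarz and (10) give $\|L(L+\lambda)^{-1}h\|_\infty\le C\lambda^{-\alpha/2}\|h\|$. Hence $\|h_q\|_\infty^2\le C\lambda^{-\alpha}$ and $\operatorname{Var}\|h_q\|_n^2\le C\epsilon_n\|h_q\|^2$.

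**Step 2: The spectral measure.** For $2q>s$, regular variation and Potter's bound $F(\lambda z)/F(\lambda)\le C_\epsilon(1+z)^{s+\epsilon}$ [13, Theorem 1.5.6] give
$$\|h_q\|^2/F(\lambda)\to\int_0^\infty(1+z)^{-2q}\,d(z^s).$$
Define $\nu_n=F(\lambda)^{-1}\sum_j\langle f^*,u_j\rangle_n^2\,\delta_{\hat\lambda_j/\lambda}$. By Step 1, $\int(1+z)^{-2q}d\nu_n$ has the same limit in probability, for every integer $q>s/2$. Polynomial approximation in the variable $(1+z)^{-2}\in[0,1]$ then gives $\nu_n((a,2a])\to(2^s-1)a^s$ for every $a>0$.

**Step 3: Label noise.** By (10), w.h.p.
$$\#\{j:\hat\lambda_j>\lambda\}\le2\operatorname{tr}\big(T_X(T_X+\lambda)^{-1}\big)\le C\lambda^{-\alpha}.$$
Each $\langle Y-f^*,u_j\rangle_n^2$ has conditional mean at most $1/n$. The total noise energy in these directions is therefore $O_P(\epsilon_n)=o_P(F(\lambda))$.

It follows that $\hat B(a\lambda)/F(\lambda)\to(2^s-1)a^s$ for $a=1,2$. Taking the ratio completes the proof. ∎
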